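# A Short Proof of the Factor Two Bound for Period Assignment in Real-Time System Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic tasks that exchange data in a real-time system are often required to have harmonic periods. Given an acyclic task graph and upper bounds on the periods of its output tasks, an algorithm of Ryu and Hong assigns such periods with at most twice the optimal utilization.

This note proves that bound by one short induction, which shows that every task receives at least half the period it has in any feasible assignment. The proof uses neither the optimality of GCD assignment nor an expansion of the utilization over sets of output tasks. For positive execution times it also gives the strict bound, except when there is a single output task and the algorithm assigns it exactly half its maximum period. In that case equality holds.

## 1 Introduction

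In a digital controller, data passes from sensors to actuators through a network of periodic tasks. Each output must be refreshed often enough, and a producer stays in step with a consumer when its period divides the consumer's. The designer wants periods that meet these requirements with the least processor time.

Gerber, Hong and Saksena [2] formulated this optimization problem. Ryu and Hong [5] gave a polynomial time algorithm for it, and their main theorem [5, Theorem 2] bounds its performance ratio by two. Their proof first shows that GCD assignment is optimal for the non-output tasks. It then expands the utilization into $2^m-1$ terms, one for each nonempty set of the $m$ output tasks. From this expansion it derives a lower bound on the optimum and a formula for the algorithm's utilization, and compares the two. I know of no other published proof of the theorem.

Related rounding methods are well known for independent tasks. Holte et al. [4] used rounding to powers of two in pinwheel scheduling, at a loss of at most a factor of two per task. Han and Tyan [3] used harmonic periods to test schedulability, and Bhat and Rajkumar [1] studied how to optimize them. These works do not involve producer/consumer graphs.

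The proof given here keeps two elementary observations from [5] and proves both afresh: output tasks lose at most a factor of two, and the GCD of harmonic periods is the smallest of them. The simplification is to compare the algorithm directly with an *arbitrary* feasible assignment. In the algorithm, a producer's period equals that of some consumer. In the competing assignment, it is at most that of the same consumer. The factor of two therefore passes from consumer to producer. The optimality theorem, the expansion and the auxiliary lower bound all become unnecessary.

Sections 2 and 3 state the problem and the algorithm, and Section 4 contains the proof. Section 5 shows that the result is sharp and that the strict inequality stated in [5] needs one exception. Section 6 summarizes.

## 2 Problem Formulation

A system is a directed acyclic graph on tasks $p_1,\dots,p_n$, where $n\ge1$. Task $p_i$ has execution time $e_i>0$. If $p_i\to p_j$ is an edge, then $p_j$ is a *consumer* of $p_i$. An output task, or *tail task*, is a task with no consumers.

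| notation | description |
|---|---|
| $m$ | The number of tail tasks. |
| $T_i^u\ge 1$ | The given maximum period of tail task $p_i$. |
| $a\mid b$ | The integer $a$ divides the integer $b$. |

An assignment $S=(S_1,\dots,S_n)$ of positive integer periods is *feasible* if

- $S_i\mid S_j$ for every edge $p_i\to p_j$, and
- $S_i\le T_i^u$ for every tail task $p_i$.

The maximum periods of non-tail tasks in [5] follow from these conditions and will not be needed. Every task leads to a tail task, so there are finitely many feasible assignments. Setting every period to 1 gives one of them.

The problem is to find a feasible assignment of least utilization
$$U(S)=\sum_{i=1}^n \frac{e_i}{S_i}.$$
The minimum value is denoted by $U_{opt}$.

## 3 Period Assignment Algorithm

The algorithm of [5] is as follows.

1. Number the tail tasks $p_1,\dots,p_m$ so that $T_1^u\le\dots\le T_m^u$.
2. Take any integer $T_1$ with $\lceil T_1^u/2\rceil\le T_1\le T_1^u$.
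3. For $i=2,\dots,m$, let $T_i=\lfloor T_i^u/T_{i-1}\rfloor\, T_{i-1}$, the largest multiple of $T_{i-1}$ not exceeding $T_i^u$.
4. Visit the non-tail tasks, consumers before producers, and give each the GCD of its consumers' periods.

The multiple in Step 3 is positive because $T_{i-1}\le T_{i-1}^u\le T_i^u$. The tail periods thus meet their bounds and form a chain
$$T_1\mid T_2\mid\dots\mid T_m. \tag{1}$$
Step 4 enforces divisibility on every edge, so the output $T$ is feasible. Write $U_{alg}=U(T)$.

## 4 Algorithm Analysis

The following theorem holds for every choice allowed in Steps 1 and 2.

**Theorem 1.** *For every feasible assignment $S$,*
$$S_i\le 2T_i\qquad(1\le i\le n). \tag{2}$$
*Consequently $U_{alg}\le 2U_{opt}$. With positive execution times, $U_{alg}<2U_{opt}$ unless $m=1$ and $T_1=T_1^u/2$.*

*Proof.* We prove (2) by induction, in the order in which the algorithm assigns periods.

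(a) *Tail tasks.* Step 2 gives $S_1\le T_1^u\le 2T_1$. For $2\le i\le m$, the number $2T_i$ is a multiple of $T_{i-1}$ larger than $T_i$. By the maximality in Step 3, $S_i\le T_i^u<2T_i$.

(b) *Non-tail tasks.* The GCD of any members of the chain (1) is the smallest of them. Hence Step 4 never leaves the chain, and each non-tail task $p_i$ copies the period of one of its consumers $p_j$. Since $S_i\mid S_j$ and $p_j$ was treated earlier,
$$S_i\le S_j\le 2T_j=2T_i.$$

Now take $S$ optimal and sum the inequalities $e_i/T_i\le 2e_i/S_i$ to get $U_{alg}\le2U_{opt}$. By (a), the inequality for $i=m$ is strict unless $m=1$ and $T_1=T_1^u/2$. ∎

If zero execution times are allowed, the same proof gives $U_{alg}\le 2U_{opt}$. Moreover, when $T_1>T_1^u/2$ the induction makes (2) strict for every task, so $U_{alg}<2U_{opt}$ as soon as one execution time is positive.

## 5 Worst Case Performance

The proof above does not depend on this section, which shows that neither the exception nor the constant in Theorem 1 can be improved.

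**The exception is necessary.** Suppose $m=1$ and $T_1=T_1^u/2$. The algorithm gives every task period $T_1$. Doubling all periods is feasible and halves the utilization, so $U_{opt}\le U_{alg}/2$. By Theorem 1, $U_{alg}=2U_{opt}$. The smallest example is a single task with $T_1^u=2$ and $T_1=1$.

The abstract and conclusion of [5] state the bound with "$\le$", whereas Theorem 2 there states it with "$<$" and omits this case. Theorem 1 proves the first form in all cases and the second in exactly the cases where it is true.

**The constant is best possible for this algorithm.** For an integer $k\ge2$, take three tasks with no edges, maximum periods $(1,\,k,\,2k-1)$ and execution times proportional to $(1,\,1,\,k^2)$. The algorithm must return $(1,k,k)$, while the maximum periods themselves are optimal. Hence
$$\frac{U_{alg}}{U_{opt}}=\frac{1+1/k+k}{1+1/k+k^2/(2k-1)}\longrightarrow 2\qquad(k\to\infty).$$
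No rule for choosing $T_1$ in Step 2 can therefore guarantee a smaller constant.

## 6 Conclusion

The algorithm of Ryu and Hong loses at most a factor of two on each tail task. Its GCD step only copies periods, and so causes no further loss against any feasible assignment. This proves the performance bound for each task separately, and the utilization bound follows by summation.
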